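# A Sharp Consistency Threshold for Online Distillation of Logistic Models with Independent Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Online knowledge distillation trains each node on its own labels, with weight $\rho$, and on its neighbors' current predictions, with weight $1-\rho$. A recent generalization bound for this procedure has a term of order $1-\rho$ that more data does not remove. We show that such a risk floor occurs even when every node would learn perfectly alone.

We study binary logistic models with KL distillation on one noiseless distribution. Each node's features are bounded and separate the classes, and the label-signed features are independent across nodes. For population gradients and one local step per round, we determine exactly when a node's time-averaged risk vanishes, for all ensemble weights, stepsizes and initializations. The criterion is a spectral radius. For identically distributed views and no self-weights it reads $1-\rho\le\kappa$, where $\kappa$ is the best ratio of minimum to mean margin.

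Without self-weights and from zero initialization, halfspaces on the sphere have limiting risk between $(1-\rho)/4$ and $1-\rho$. Under the same conditions, there are two-dimensional instances arbitrarily close to the threshold on which every node eventually misclassifies 99% of the inputs. These instances also defeat the ensemble weights that minimize the bound's surrogate.

## 1 Introduction

In online distillation, several models are trained together and serve as one another's teachers (Anil et al., 2018; Zhang et al., 2018). They exchange only predictions, so their architectures may differ. A basic requirement is consistency: if every node can learn the task alone and data are unlimited, collaboration should not prevent learning. We determine when this requirement holds for logistic models with independent views. The answer limits how far the generalization analysis of Anonymous (2026) can be improved.

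**Overview of online distillation.** We use the procedure of Anonymous (2026). Node $i\in\{1,\dots,N\}$ has a model $h_{i,\theta}$, a labeled dataset $\hat{\mathcal D}_i$, and access to an unlabeled reference set $\hat{\mathcal D}^{\rm re}$. Fix a row-stochastic matrix $W=(w_{ij})$ and trade-off factors $\rho_i\in(0,1]$, and put $q_i:=1-\rho_i$. In round $t$, node $i$ takes $K_i$ gradient steps of size $\eta_i$ on

$$
f_{i,\boldsymbol\theta^t}(\theta)=\frac{\rho_i}{|\hat{\mathcal D}_i|}\sum_{(x,y)\in\hat{\mathcal D}_i}\ell(h_{i,\theta}(x),e_y)+\frac{q_i}{|\hat{\mathcal D}^{\rm re}|}\sum_{x\in\hat{\mathcal D}^{\rm re}}d\Big(h_{i,\theta}(x),\sum_jw_{ij}h_{j,\theta_j^t}(x)\Big).\tag{1}
$$

Unless stated otherwise, $\ell$ is cross-entropy and $d(p,a)=\mathrm{KL}(a\|p)$. The risk $R_i$ is the expected total variation distance between the prediction and the true conditional label distribution.

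**Existing convergence analysis.** Bistritz et al. (2020), Cho et al. (2023), Abourayya et al. (2025) and Anonymous (2026) analyze stationarity of composite losses such as (1). Stationarity leaves the quality of the resulting models open.

**Existing generalization analysis.** Park et al. (2023; 2024) prove consistency for regression with a common kernel. For heterogeneous models and a common $\rho=1-q$, Theorem 5 of Anonymous (2026) gives

$$
\boldsymbol R\preceq(I-qW)^{-1}(\boldsymbol\epsilon+2\rho\boldsymbol\Re)+(I-q^2W^2)^{-1}\boldsymbol B+\frac{q+r}{\rho}\mathbf 1+\text{optimization term}.\tag{2}
$$

Here $\boldsymbol\Re$ contains Rademacher complexities, $\boldsymbol B$ contains sampling and distribution-shift penalties, and $r$ is a constant multiple of $q$. The number $\epsilon_i$ bounds the minimum composite loss against the *learned* teachers.

This bound raises three questions. Is a floor of order $q$ real when each node's own class is perfect? Is an error $\tau$ hops away really discounted by $q^\tau$? Is it safe to choose $W$ by minimizing the contribution of $\boldsymbol B$, as that paper proposes?

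**Our contributions.** For separable binary logistic models with independent views (Assumptions 1 and 2), we prove the following.

- We give a necessary and sufficient spectral condition for the time-averaged risk to vanish under population gradients with one local step. On strongly connected networks, from zero initialization and with small stepsizes, the negative part extends to large finite datasets and local steps. With minibatches it holds for exponentially many rounds.
- We show that a floor of order $1-\rho$ occurs for uniformly distributed features. Below the threshold, we also show that fixed points transmit small label noise with a factor $q/\kappa$ per hop.
- We construct instances arbitrarily close to the threshold on which the weights that minimize the surrogate lead, from zero initialization, to classification error near one. Local training has vanishing error on the same instances.

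## 2 Consistency Analysis

### 2.1 Consistency Threshold

All private, reference and test data follow one distribution, and the label $Y\in\{\pm1\}$ is a function of $X$. Node $i$ has a feature map $\phi_i:\mathcal X\to\mathbb R^{d_i}$ and gives label $y$ probability $\sigma(y\langle\theta_i,\phi_i(x)\rangle)$, where $\sigma(z)=1/(1+e^{-z})$. Write

$$
\xi_i:=Y\phi_i(X),\qquad z_i:=\langle\theta_i,\xi_i\rangle,\qquad u_i:=\sigma(-z_i).
$$

Then $R_i=\mathbb Eu_i$, and the classification error is at most $2R_i$.

**Assumption 1.** *For every $i$, $\|\xi_i\|\le1$, $\mathbb E\xi_i\xi_i^\top$ is positive definite, and some $v$ satisfies $\langle v,\xi_i\rangle>0$ almost surely.*

**Assumption 2** (Independent views)**.** *The vectors $\xi_1,\dots,\xi_N$ are pairwise independent.*

Assumption 2 holds if the views are conditionally independent given $Y$, as in co-training (Blum & Mitchell, 1998), and each $\xi_i$ has the same law in both classes. Any laws satisfying Assumption 1 can be realized in this way. Draw the $\xi_i$ and a uniform sign $Y$ independently, and let $\phi_i$ select block $i$ of $X=(Y\xi_1,\dots,Y\xi_N)$.

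The *population iteration* is the procedure with $K_i=1$ and with the averages in (1) replaced by expectations. Differentiation gives

$$
\theta_i^{t+1}=\theta_i^t+\eta_i\mathbb E\Big[\Big(u_i-q_i\sum_jw_{ij}u_j\Big)\xi_i\Big]=\theta_i^t+\tilde\eta_i\,\mathbb E[(u_i-\nu_i)\xi_i],\tag{3}
$$

where

$$
\tilde\eta_i:=\eta_i(1-q_iw_{ii}),\qquad \nu_i:=\sum_jP_{ij}u_j,\qquad P_{ij}:=\frac{q_iw_{ij}}{1-q_iw_{ii}}\mathbf 1\{j\ne i\}.
$$

Row $i$ of $P$ sums to $1-\rho_i/(1-q_iw_{ii})\le q_i$.

Define the *relative margin*

$$
\kappa_i:=\max\big\{\operatorname{ess\,inf}\langle v,\xi_i\rangle:\ \mathbb E\langle v,\xi_i\rangle=1\big\}\in[0,1].\tag{4}
$$

The *teaching graph* has an edge $i\to j$ when $P_{ij}>0$, in which case $j$ is a teacher of $i$. For a strongly connected component $\mathcal C$ with at least two nodes, let $\lambda(\mathcal C)$ be the spectral radius of $(P_{ij}/\kappa_i)_{i,j\in\mathcal C}$. We set it to $\infty$ if some $\kappa_i$ in $\mathcal C$ is zero. Single-node components have $\lambda(\mathcal C)=0$. Let $\lambda_i$ be the largest $\lambda(\mathcal C)$ over the components reachable from $i$, including its own.

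**Theorem 1** (Consistency threshold)**.** *Under Assumptions 1 and 2, consider the population iteration with any $W$, any $\rho_j\in(0,1]$ and any stepsizes $\eta_j>0$.*

*(a) If $\lambda_i\le1$, then $\frac1T\sum_{t<T}R_i(\theta_i^t)\to0$ from every initialization.*

*(b) If $\lambda_i>1$, there is $c>0$ such that $\liminf_{t\to\infty}R_i(\theta_i^t)\ge c$ from every initialization.*

The proof is in Appendix B.2, and it establishes (b) under a weaker hypothesis. It suffices that $\beta\lambda_i>1$ for some $\beta>0$ such that the joint law of each pair of views dominates $\beta$ times the product of its marginals.

**Interpretation.** By independence, (3) is a logistic regression step on labels flipped at rate $s_i=\sum_jP_{ij}R_j$. The teachers' errors fall on all of the student's inputs, including those with large margin. The student's own errors concentrate on its smallest margins. A small flip rate $s$ therefore produces risk about $s/\kappa_i$. When the resulting gain around the network exceeds one, the noise sustains itself although every label is correct.

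With common $\rho$, common $\kappa$ and no self-weights, $\lambda_i=(1-\rho)/\kappa$ for *every* $W$. If all $\kappa_i$ are zero, a node is consistent exactly when it cannot reach a cycle of the teaching graph.

### 2.2 Finite Datasets, Local Steps and Minibatches

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the teaching graph is strongly connected, and $\lambda_1>1$. Fix $K_1,\dots,K_N$. There is $c>0$ such that, for i.i.d. datasets of size at least $n$, the following holds with probability at least $1-e^{-cn}/c$. For every common stepsize $\eta\le c$, training from zero satisfies $\min_iR_i(\theta_i^t)\ge c$*

- *for all $t$, if full batches are used;*
- *for all $t\le T$ with probability at least $1-Te^{-c/\eta}$, if uniformly sampled minibatches are used.*

The proof is in Appendix B.3.

### 2.3 Comparing Theorem 1 against Shared Features and Squared Distillation

The failure depends on both the heterogeneity of the features and the choice of distillation loss.

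**Proposition 1.** *Under Assumption 1 alone, the time-averaged risks of the population iteration vanish for every $W$, all stepsizes and every initialization, in each of these cases:*

*(i) all nodes use the same feature map;*

*(ii) the distillation loss is $d(p,a)=\|p-a\|^2$ and every $\rho_i>4/5$.*

The proof is in Appendix B.4. In (2), the two distillation losses lead to bounds of the same form. Here the squared loss has a safe range of $\rho$ that does not depend on the margins, whereas no $\rho<1$ is safe for KL on all instances.

## 3 Generalization Lower Bounds and Ensemble Weight Selection

### 3.1 Generalization Lower Bounds

**Theorem 3** (Risk floor)**.** *Let $\rho\in(0,1)$ be common and let $W$ have zero diagonal. Let the $\xi_i$ be independent, each uniform either on $(0,1]$ or on a hemisphere of the unit sphere in dimension $d_i\ge3$. Train from zero with population gradients, any $K_i$ and any $\eta_i\in(0,4]$. Then the iterates converge to a point where all composite gradients vanish, and*

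$$
R_i(\theta_i^t)\ge\frac{1-\rho}{4}\quad\text{for all }i,t,\qquad\qquad\lim_{t\to\infty}R_i(\theta_i^t)\le1-\rho .
$$

*If all $d_i=1$, the convergence and the lower bound also hold for full-batch training on i.i.d. datasets, simultaneously for all such $W$, with probability tending to one as the dataset sizes grow.*

The proof is in Appendix B.5.

**The role of $\rho$.** In the one-dimensional instance there is no distribution shift, and each class contains models of arbitrarily small loss. The sampling and Rademacher terms vanish as the datasets grow, and the gradients vanish as training continues. Any risk bound whose other terms vanish with these quantities must therefore keep an additive term of at least $(1-\rho)/4$. For $\rho\ge1/2$, this is the order of $(q+r)/\rho$ in (2).

Anonymous (2026) assumes a Polyak–Łojasiewicz inequality and a distillation loss that is Lipschitz in the teacher. In our examples these conditions hold on the bounded sets containing the iterates, and we do not claim them globally. On such sets predictions stay away from $0$ and $1$, and the composite losses are strongly convex on a ball containing their minimizers.

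**Theorem 4** (Propagation)**.** *Suppose Assumptions 1 and 2 hold, and every $\kappa_i>0$ and $\lambda_i<1$. Flip each private label of node $i$ independently with probability $\varepsilon\chi_i$, where $\chi_i>0$ is fixed. For all small $\varepsilon>0$ the population iteration has fixed points. As $\varepsilon\to0$, their risks on clean test labels satisfy*

$$
\boldsymbol R=\varepsilon\,(\operatorname{diag}(\kappa_i)-P)^{-1}\tilde{\boldsymbol\chi}+o(\varepsilon),\qquad\tilde\chi_i:=\frac{\rho_i\chi_i}{1-q_iw_{ii}}.
$$

The proof is in Appendix B.6.

**Propagation through the network.** With common $\rho$ and $\kappa$ and no self-weights, the leading term is

$$
\frac{\rho\varepsilon}{\kappa}\sum_{\tau\ge0}\Big(\frac{1-\rho}{\kappa}\Big)^{\tau}W^\tau\boldsymbol\chi .
$$

The discount $(1-\rho)^\tau$ suggested by (2) is recovered only when $\kappa=1$, that is, when some separator has constant margin. This does not contradict (2). A noisy teacher also raises the numbers $\epsilon_i$ of its students, and (2) leaves that effect implicit.

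### 3.2 Application: Bound-Guided Ensemble Weights

The models in Theorem 3 lose confidence but still classify correctly. The next result shows that accuracy can be lost as well.

**Theorem 5** (Misclassification)**.** *Let $\rho\in(0,1)$ be common, $0<k<1-\rho$ and $\varepsilon\in(0,1)$. There is a three-point law on $\mathbb R^2$ that satisfies Assumption 1, has relative margin greater than $k$, and has the following property.*

*Let the $\xi_i$ be independent with this law. Train from zero with population gradients, any $W$ with zero diagonal, any $K_i$ and any $\eta_i\in(0,4]$. Then every node has classification error at least $1-\varepsilon$ in all sufficiently late rounds. The same holds for full-batch training on i.i.d. datasets, with probability tending to one as their sizes grow.*

The proof is in Appendix B.7. If all relative margins are at least $1-\rho$, Theorem 1(a) gives vanishing time-averaged error. The worst-case long-run error of the population iteration therefore jumps from zero to one at the threshold.

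The surrogate problem $P_1$ of Anonymous (2026) chooses $W$ to minimize $\mathbf 1^\top(I-q^2W^2)^{-1}\boldsymbol B$. Without distribution shift and with all $|\hat{\mathcal D}_i|=n$, its entries at confidence level $\delta$ are

$$
B_i=\bigg[\frac{\log(N/\delta)}2\bigg(\frac{\rho^2}{n}\Big((1+qw_{ii})^2+q^2\sum_{j\ne i}w_{ij}^2\Big)+\frac{q^2(1+q)^2}{|\hat{\mathcal D}^{\rm re}|}\bigg)\bigg]^{1/2}.\tag{5}
$$

**Corollary 1.** *Take the instance of Theorem 5 with $N\ge2$, complete communication and equal private dataset sizes. The unique solution of $P_1$ is $W=(\mathbf 1\mathbf 1^\top-I)/(N-1)$. With probability tending to one as the sizes grow, full-batch training from zero with $K_i=1$ and $\eta_i\le4$ has eventual error at least $1-\varepsilon$ under this $W$, and vanishing time-averaged error under the feasible choice $W=I$.*

The proof is in Appendix B.8. The corollary concerns $P_1$ with exact discrepancies. We do not analyze the variant that estimates them from class proportions.

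## 4 Conclusion

For separable binary logistic models with independent views, consistency of the population iteration is decided by the ensemble weights divided by the relative margins. In this setting a risk floor of order $1-\rho$ occurs, and weights chosen from distribution discrepancies and dataset sizes can make almost every prediction wrong. A guarantee without such a floor must restrict the features, the margins, the teaching graph or the distillation loss. We have not determined the exact threshold for general dependent views or for nonlinear models.

## A Related Works

### A.1 Benefits and Failures of Distillation

Xie et al. (2026) show that distillation and supervised training of generalized linear models share their limit when the teacher is a fixed risk minimizer whose features contain the student's. Fang et al. (2026) bound stationarity and disagreement for gossip distillation under alignment assumptions. Sodhani et al. (2020) observe over-regularization in codistillation experiments. Afonin & Karimireddy (2022) prove that alternating distillation of kernel regressors can underfit through accumulated regularization. Our nodes use no explicit regularizer and keep their correct labels in every round.

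### A.2 Independent Views and Label Noise

The observation that errors from an independent view act as label noise is due to Blum & Mitchell (1998). Blanchard et al. (2016) use it, with a noise-tolerant learner, to prove consistency of co-training. Wang & Zhou (2017) show that co-regularization can fail for insufficient views, whereas each of our views is sufficient.

Long & Servedio (2010) show that externally imposed random noise defeats convex surrogate losses. Their planar example inspired the geometry of Theorem 5. In our setting the learners generate the noise, and the question is whether it persists.

### A.3 Feedback in Networks

Wu et al. (2026) study how interaction patterns determine model collapse. Wei et al. (2026) give spectral conditions for the stability of networked self-consuming generative models. Thresholds given by a Perron root are classical in epidemic models (Lajmanovich & Yorke, 1976). In Theorem 1, zero risk is approached only as the parameters diverge, and the proof must control this regime from every initialization. Part (a) adapts the perceptron argument of Novikoff (1962).

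## B Mathematical Details

### B.1 Lemmas and Proofs for Consistency Analysis

Write

$$
z^\pm:=\max\{\pm z,0\},\qquad Z_i^\pm:=\mathbb Ez_i^\pm,\qquad s_i:=\sum_jP_{ij}R_j,\qquad\psi(x):=x\log(e/x).
$$

On $(0,1]$, $\psi$ is concave and $x\le\psi(x)\le1$. Assumption 1 implies that $Z_i^++Z_i^-$ is a norm of $\theta_i$, and that

$$
R_i\ge\sigma(-\|\theta_i\|).\tag{6}
$$

The vectors $v$ with $\langle v,\xi_i\rangle\ge0$ almost surely and $\mathbb E\langle v,\xi_i\rangle=1$ thus form a nonempty compact set, so the maximum in (4) is attained.

Let $\beta\in[0,1]$ be such that the joint law of each pair of views dominates $\beta$ times the product of its marginals. We may always take $\beta=0$, and Assumption 2 permits $\beta=1$.

**Lemma 1.** *For $z\in\mathbb R$, $u=\sigma(-z)$ and $\nu\in[0,1]$,*

$$
(u-\nu)z\le\psi(u)-\nu z^+-(1-\nu)z^-.\tag{7}
$$

*Consequently, $\mathbb E[(u_i-\nu_i)z_i]\le D_i$, and (3) satisfies*

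$$
\frac{\|\theta_i^{t+1}\|^2-\|\theta_i^t\|^2}{2\tilde\eta_i}\le D_i:=\psi(R_i)-\beta s_iZ_i^+-\rho_iZ_i^-+\frac{\tilde\eta_i}2(R_i+s_i).\tag{8}
$$

*Proof.* If $z\ge0$, then $u\le e^{-z}$, so $uz\le\psi(u)$. If $z<0$, then

$$
(u-\nu)z=-(1-\nu)|z|+|z|\sigma(-|z|),
$$

and the last term is at most $1/e\le u\le\psi(u)$. This proves (7).

Take expectations with $\nu=\nu_i$, and use Jensen's inequality, $1-\nu_i\ge\rho_i$, and $\mathbb E[\nu_iz_i^+]\ge\beta s_iZ_i^+$. This bounds $\mathbb E[(u_i-\nu_i)z_i]$ by the first three terms of $D_i$. Finally, expand the square in (3) and use $\|\mathbb E[(u_i-\nu_i)\xi_i]\|^2\le\mathbb E|u_i-\nu_i|\le R_i+s_i$. □

With $\bar D:=1+\max_i\tilde\eta_i$, we have

$$
D_i\le\bar D-\beta s_iZ_i^+-\rho_iZ_i^-.\tag{9}
$$

**Lemma 2.** *For every $k>\kappa_i$ there is $C$ such that $\log(1/R_i)\le kZ_i^++C$ for all $\theta_i$.*

*Proof.* Let $\theta_i\ne0$. If $z_i\ge kZ_i^+$ almost surely, then $z_i\ge0$ and $\mathbb Ez_i=Z_i^+>0$. The vector $\theta_i/Z_i^+$ would then contradict (4). Hence $p(\theta_i):=\Pr(z_i<kZ_i^+)>0$.

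The function $p$ is invariant under positive scaling and is lower semicontinuous by Fatou's lemma. It therefore has a positive minimum $p_*$ on the unit sphere. Thus

$$
R_i\ge p_*\sigma(-kZ_i^+)\ge\tfrac12p_*e^{-kZ_i^+},
$$

which also holds at $\theta_i=0$. □

**Lemma 3.** *Let $\beta>0$ and let $\mathcal C$ be a component with $\beta\lambda(\mathcal C)>1$. There are positive weights $(c_i)_{i\in\mathcal C}$ summing to one such that $D:=\sum_{i\in\mathcal C}c_iD_i<0$ whenever $\max_{i\in\mathcal C}\|\theta_i\|$ is sufficiently large. This holds uniformly over all values in $[0,1]$ of the risks outside $\mathcal C$.*

*Proof.* Choose $k_i>\kappa_i$ such that the irreducible matrix $(\beta P_{ij}/k_i)_{i,j\in\mathcal C}$ has spectral radius $\lambda>1$. If all $\kappa_i>0$, this is possible by continuity. If some $\kappa_i=0$, take $k_i$ so small that the product of the entries along a cycle through $i$ exceeds one.

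Let $(c_i)$ be the normalized positive left Perron vector, and put $S:=\sum_{i\in\mathcal C}c_iR_i$ and $L:=\log(1/S)$. Then

$$
\sum_{i\in\mathcal C}c_i\frac{\beta s_i}{k_i}\ge\lambda S,\qquad\sum_{i\in\mathcal C}c_i\psi(R_i)\le\psi(S)=S(1+L).
$$

Since $R_i\le S/c_i$, Lemma 2 gives a constant $C'$ with $\beta Z_i^+-\tilde\eta_i/2\ge\beta(L-C')/k_i$ for all $i\in\mathcal C$. For $L\ge C'$ it follows that

$$
D\le S\big(\bar D+L-\lambda(L-C')\big).
$$

As $\lambda>1$, there is $S_0>0$ such that $D<0$ whenever $S<S_0$.

Suppose now that $D\ge0$ along a sequence with $\max_{i\in\mathcal C}\|\theta_i\|\to\infty$. After passing to a subsequence, some fixed $j\in\mathcal C$ has $R_j\ge S_0$. By (9), $s_iZ_i^+$ and $Z_i^-$ are bounded for every $i\in\mathcal C$.

Consider a node $i\in\mathcal C$ with a teacher whose risk is bounded away from zero. Then $s_i$ is bounded away from zero, so $Z_i^+$ is bounded. Hence $\theta_i$ is bounded, and by (6) $R_i$ is bounded away from zero. Starting from $j$, strong connectivity and $|\mathcal C|\ge2$ extend this conclusion to every node of $\mathcal C$, including $j$. This is a contradiction. □

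### B.2 Proof of Theorem 1

**Part (b).** Let $\mathcal C$ be reachable from the given node and satisfy $\beta\lambda(\mathcal C)>1$. With the weights of Lemma 3, put

$$
V:=\sum_{i\in\mathcal C}\frac{c_i\|\theta_i\|^2}{2\tilde\eta_i}.
$$

Then $V^{t+1}-V^t\le D\le\bar D$, and there is $V_*$ such that $D<0$ when $V\ge V_*$.

The function $D$ is continuous in the parameters of $\mathcal C$ and in the outside risks. By compactness it is bounded away from zero on each set $\{V_*\le V\le V'\}$. Hence $V^t$ falls below $V_*$ in finite time and never exceeds $V_*+\bar D$ afterwards. By (6), all risks in $\mathcal C$ are eventually bounded below by a positive constant independent of the initialization.

Next, suppose $P_{ij}>0$ and eventually $R_j\ge c$. By (9), eventually

$$
D_i\le\bar D-\min\{\beta P_{ij}c,\rho_i\}(Z_i^++Z_i^-).
$$

This is at most $-1$ outside a fixed ball. The same argument, applied to $\|\theta_i\|^2/(2\tilde\eta_i)$, bounds $R_i$ from below. Induction along a path to $\mathcal C$ finishes the proof.

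**Part (a).** Take $\beta=1$. A bar denotes the average over $t<T$, and limits are taken as $T\to\infty$. Summing (8) and using (9) gives

$$
\|\theta_i^T\|=O(\sqrt T),\qquad\overline{s_iZ_i^+}=O(1).\tag{10}
$$

Let $g=\langle v,\xi_i\rangle$ with $\mathbb Eg=1$. By (3), independence and (10),

$$
\overline{\mathbb E[u_ig]}-\bar s_i=\frac{\langle v,\theta_i^T-\theta_i^0\rangle}{\tilde\eta_iT}\to0.\tag{11}
$$

We use two facts.

*Fact 1. If $g>0$ almost surely and $\overline{\mathbb E[u_ig]}\to0$, then $\bar R_i\to0$.* Indeed, $R_i\le\Pr(g\le a)+\mathbb E[u_ig]/a$ for every $a>0$.

*Fact 2. If $b\ge0$ is bounded, $\mathbb Eb>0$ and $\overline{\mathbb E[u_ib]}\to0$, then $\bar s_i\to0$.* Since $u_i\ge\frac12e^{-z_i^+}$, Jensen's inequality gives

$$
\mathbb E[u_ib]\ge\tfrac12(\mathbb Eb)\exp\big(-\|b\|_\infty Z_i^+/\mathbb Eb\big).
$$

So for each $a>0$, the fraction of rounds with $Z_i^+\le a$ tends to zero. Now use $s_i\le\mathbf 1\{Z_i^+\le a\}+s_iZ_i^+/a$, apply (10), and let $a\to\infty$.

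We treat the components reachable from the given node by induction, teachers first. Let $\mathcal C$ be the current component, so that $\bar R_j\to0$ for all of its teachers outside $\mathcal C$.

If $\mathcal C=\{i\}$, then $\bar s_i\to0$. Apply (11) and Fact 1 with the separator from Assumption 1.

Otherwise all $\kappa_i$ in $\mathcal C$ are positive. Let $g_i\ge\kappa_i$ be a margin attaining (4), and put $b_i:=g_i/\kappa_i-1\ge0$. Dividing (11) by $\kappa_i$ gives

$$
\bar R_i+\overline{\mathbb E[u_ib_i]}=\sum_{j\in\mathcal C}\frac{P_{ij}}{\kappa_i}\bar R_j+o(1).
$$

Summing against a positive left Perron vector $(c_i)$ of this matrix, we obtain

$$
(1-\lambda(\mathcal C))\sum_{i\in\mathcal C}c_i\bar R_i+\sum_{i\in\mathcal C}c_i\overline{\mathbb E[u_ib_i]}\to0.
$$

If $\lambda(\mathcal C)<1$, we are done.

If $\lambda(\mathcal C)=1$, some $i\in\mathcal C$ has $\kappa_i<1$, because the row sums of $P$ are less than one. For this node $\mathbb Eb_i>0$, so Fact 2 gives $\bar s_i\to0$. Hence $\bar R_j\to0$ for every teacher $j$ of $i$. Fact 2 with $b=1$ passes this conclusion on to the teachers of $j$, and by strong connectivity to all of $\mathcal C$. □

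### B.3 Proof of Theorem 2

We use the exponential drift method of Hajek (1982). Put

$$
G_i(\boldsymbol\theta):=(1-q_iw_{ii})\,\mathbb E[(u_i-\nu_i)\xi_i],\qquad\hat G_i(\boldsymbol\theta):=-\nabla f_{i,\boldsymbol\theta}(\theta_i),
$$

so that $G_i$ is the mean of $\hat G_i$ over the datasets. Take the weights of Lemma 3 for $\beta=1$ and unit stepsizes, and define

$$
V:=\sum_i\frac{c_i\|\theta_i\|^2}{2K_i(1-q_iw_{ii})}.
$$

By Lemmas 1 and 3 and compactness, there are $V_*,\delta>0$ such that

$$
\sum_i\langle\nabla_iV,K_iG_i\rangle=\sum_ic_i\mathbb E[(u_i-\nu_i)z_i]\le-3\delta\quad\text{on }\mathcal S:=\{V_*\le V\le V_*+2\}.
$$

The per-example gradients have norm at most one and are uniformly Lipschitz in $\boldsymbol\theta$. Apply Hoeffding's inequality on a finite net of $\mathcal S$. With probability at least $1-Ce^{-n/C}$, for some constant $C$, we get $\sum_i\langle\nabla_iV,K_i\hat G_i\rangle\le-2\delta$ throughout $\mathcal S$. Fix such datasets.

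In one round, $\theta_i$ moves by at most $K_i\eta$, and its conditional mean displacement is $\eta K_i\hat G_i(\boldsymbol\theta^t)+O(\eta^2)$. Hence, for a constant $C_1$ and all small $\eta$,

$$
|V^{t+1}-V^t|\le C_1\eta\le1\ \text{ if }V^t\le V_*+2,\qquad\mathbb E[V^{t+1}-V^t\mid\boldsymbol\theta^t]\le-\delta\eta\ \text{ on }\mathcal S.
$$

With full batches, $V^t\le V_*+1$ follows for all $t$.

With minibatches, put $\alpha:=2\delta/(C_1^2\eta)$. By Hoeffding's lemma, $e^{\alpha V^t}$ is a supermartingale while the process remains in $\mathcal S$. From a state with $V\in[V_*,V_*+1]$, the probability of leaving $\mathcal S$ through its upper boundary is therefore at most $e^{-\alpha}$. A first passage above $V_*+2$ requires such an excursion, and there are at most $T$ possible starting rounds. So $V^t\le V_*+2$ for all $t\le T$ with probability at least $1-Te^{-\alpha}$.

In both cases (6) gives the risk bound. □

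### B.4 Proof of Proposition 1

(i) Lemma 1 with $\beta=0$ gives $\|\theta_i^T\|=O(\sqrt T)$. Let $g>0$ be the margin of a common separator, and put $m_i:=\mathbb E[u_ig]$. Telescoping (3) as in (11) gives $(I-P)\bar{\boldsymbol m}\to0$. Since $I-P$ is invertible, $\bar{\boldsymbol m}\to0$, and Fact 1 applies.

(ii) With $a_i:=\sum_jw_{ij}u_j$, the distillation loss is $2(u_i-a_i)^2$. The update is therefore $\eta_i\mathbb E[\omega_iu_i\xi_i]$, where

$$
\omega_i:=\rho_i+4q_i(u_i-a_i)(1-u_i)\in[5\rho_i-4,\,1].
$$

Since $\omega_iu_iz_i\le1$, each step increases $\|\theta_i\|^2$ by at most $2\eta_i+\eta_i^2$. Telescoping along a separator with margin $g>0$ gives $(5\rho_i-4)\overline{\mathbb E[u_ig]}=O(T^{-1/2})$, and Fact 1 applies. □

### B.5 Proof of Theorem 3

Let $v_i$ be the pole of the hemisphere, or $v_i=1$ if $d_i=1$, and put $g_i:=\langle v_i,\xi_i\rangle$. The density $p_i$ of $g_i$ on $(0,1)$ is constant or proportional to $(1-g^2)^{(d_i-3)/2}$. Extended by zero, it is nonincreasing and log-concave on $[0,\infty)$.

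By symmetry $\mathbb E[\xi_i\mid g_i]=g_iv_i$, so every iterate has the form $\theta_i=x_iv_i$. Define

$$
R_i(x):=\mathbb E\sigma(-xg_i),\qquad M_i(x):=\mathbb E[g_i\sigma(-xg_i)],\qquad\mu_i:=\mathbb Eg_i.
$$

With the teachers frozen at $\boldsymbol x$, a local step is

$$
\Psi_i(x;\boldsymbol x)=x+\eta_i\Big(M_i(x)-q\mu_i\sum_jw_{ij}R_j(x_j)\Big).
$$

Since $|M_i'|\le1/4$ and $\eta_i\le4$, this map is nondecreasing in all its arguments.

**Two inequalities.** Fix $x>0$, and consider the probability measure on $(0,\infty)$ proportional to $\sigma(-xg)\,dg$. Under it, the increasing function $g$ and the nonincreasing function $p_i(g)$ have nonpositive covariance. Therefore

$$
\frac{M_i(x)}{R_i(x)}\le\frac{\int_0^\infty g\,\sigma(-xg)\,dg}{\int_0^\infty\sigma(-xg)\,dg}=\frac{\pi^2}{12x\log2}<\frac{1.2}{x}.\tag{12}
$$

A nonincreasing density is a mixture of uniform densities on intervals $(0,J)$, and here $\mathbb EJ=2\mu_i$. Since $a\mapsto\sigma(-a)$ is convex on $[0,\infty)$, Jensen's inequality over $J$ gives

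$$
R_i(x)\ge\int_0^1\sigma(-2\mu_ixa)\,da.\tag{13}
$$

**Lower bound.** Define $\hat x_i>0$ by $R_i(\hat x_i)=q/4$. If $\mu_i\hat x_i\le1.2/q$, then (13) would give

$$
R_i(\hat x_i)\ge\frac q{2.4}\int_0^{2.4}\sigma(-a)\,da=\frac q{2.4}\log\frac2{1+e^{-2.4}}>0.252\,q,
$$

which is false. Hence $\mu_i\hat x_i>1.2/q$, and (12) gives $M_i(\hat x_i)<q\mu_i\cdot q/4$. Thus

$$
\Psi_i(\hat x_i;\hat{\boldsymbol x})<\hat x_i,\qquad\Psi_i(0;\mathbf 0)=\eta_i\rho\mu_i/2>0.\tag{14}
$$

By monotonicity, all iterates stay in $\prod_i[0,\hat x_i]$, where $R_i\ge q/4$.

**Convergence.** The map describing one round is monotone and $\boldsymbol x^1\ge\boldsymbol x^0$. So $\boldsymbol x^t$ increases to a fixed point $\boldsymbol x^\infty$ of that map. A periodic point of a nondecreasing real map is a fixed point, so $\Psi_i(x_i^\infty;\boldsymbol x^\infty)=x_i^\infty$. All composite gradients therefore vanish at the limit.

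**Upper bound.** At the limit, let $i$ have the largest risk. Stationarity gives $M_i\le q\mu_iR_i$. The measure $\sigma(-x_i^\infty g)p_i(g)\,dg$ has mass $R_i$ and density at most $p_i(0)/2$. Its first moment $M_i$ is thus at least $R_i^2/p_i(0)$, and so $R_i\le q\,p_i(0)\mu_i$. Log-concavity gives $p_i(0)p_i(a+b)\le p_i(a)p_i(b)$. Integrating over $a,b\ge0$ yields $p_i(0)\mu_i\le1$, and hence $R_i\le q$.

**Finite datasets.** If all $d_i=1$, the empirical local step is still nondecreasing in all arguments and positive at zero. Only the first inequality in (14) remains to be checked. It is affine in row $i$ of $W$, so it suffices to check the $N-1$ rows with a single teacher. These are finitely many strict inequalities at one point, and the law of large numbers applies. □

### B.6 Proof of Theorem 4

Label flips replace the supervised update $\mathbb E[u_i\xi_i]$ by $\mathbb E[(u_i-\varepsilon\chi_i)\xi_i]$. The fixed points are therefore the solutions of

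$$
\mathbb E[(u_i-s_i')\xi_i]=0,\qquad s_i':=\varepsilon\tilde\chi_i+\sum_jP_{ij}R_j.\tag{15}
$$

If $\varepsilon\chi_i<1$, then $s_i'\in(0,1)$ for all $\boldsymbol R\in[0,1]^N$.

For $s\in(0,1)$, the vector $\mathbb E[(u_i-s)\xi_i]$ is the negative gradient of

$$
\mathbb E\big[(1-s)\log(1+e^{-z_i})+s\log(1+e^{z_i})\big].
$$

This function is strictly convex and coercive, with coercivity locally uniform in $s$. Its minimizer is thus unique and continuous in $s$. Let $F_i(s)$ be the risk of the minimizer. Solutions of (15) correspond to solutions of $R_i=F_i(s_i')$, which exist by Brouwer's theorem.

Taking the inner product of the stationarity condition with a maximizer of (4) gives $\kappa_iF_i(s)\le s$. Taking the inner product with the minimizer itself and using (7) gives $sZ_i^+\le\psi(F_i(s))$. For any $k>\kappa_i$, Lemma 2 then yields

$$
\frac{F_i(s)}s\ge\frac{\log(1/F_i(s))-C}{k\log(e/F_i(s))}\longrightarrow\frac1k\qquad(s\to0).
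$$

Hence $\kappa_iF_i(s)=s+o(s)$.

The matrix $(P_{ij}/\kappa_i)$ has spectral radius $\max_i\lambda_i<1$, so $(\operatorname{diag}(\kappa_i)-P)^{-1}$ exists and is nonnegative. The inequalities $\kappa_iR_i\le s_i'$ now give $\boldsymbol R=O(\varepsilon)$, uniformly over fixed points. Therefore $\kappa_iR_i=s_i'+o(\varepsilon)$, and solving this linear system proves the theorem. □

### B.7 Proof of Theorem 5

**The law.** Choose $\alpha>0$ with $k<\alpha/(1+\alpha)<q$. The second inequality is equivalent to $\alpha\rho<q$. For small $\delta>0$, put $p_1=\delta^2$, $p_2=\delta$ and $p_0=1-\delta-\delta^2$, and let

$$
\xi=\begin{cases}(1,0)&\text{with probability }p_1,\\(0,1)&\text{with probability }p_2,\\\zeta:=(\alpha\delta^2,\,-\delta/2)/p_0&\text{with probability }p_0.\end{cases}
$$

The vector $v=(\delta^{-2},\alpha)$ has margins $\delta^{-2}$, $\alpha$ and $\alpha(1-\delta/2)/p_0$. For small $\delta$ their minimum is $\alpha$, and their mean is $1+\alpha+\alpha\delta/2$. So Assumption 1 holds and the relative margin exceeds $k$ when $\delta$ is small.

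**The dynamics.** Define $x_1^*$ and $x_2^*$ by

$$
\sigma(-x_1^*)=\frac{q-\alpha\rho}2,\qquad\sigma(-x_2^*)=\frac q2+\frac\rho4.
$$

Both right-hand sides lie in $(0,1/2)$, so $x_1^*,x_2^*>0$. Let $\mathcal B:=[0,x_1^*+1]\times[0,x_2^*+1]$, which does not depend on $\delta$.

Consider a node at $\theta=(x_1,x_2)$. Put $u_0:=\sigma(-\langle\theta,\zeta\rangle)$ and $s:=q\sum_jw_{ij}R_j(\theta_j^t)$. Its negative gradient is

$$
\Big(p_1\big[\sigma(-x_1)-s+\alpha(u_0-s)\big],\ \ p_2\big[\sigma(-x_2)-s-\tfrac12(u_0-s)\big]\Big).
$$

If the node and its teachers lie in $\mathcal B$, then $u_0=\frac12+O(\delta)$ and $s=\frac q2+O(\delta)$. A local step therefore has the form

$$
x_l\mapsto x_l+\eta_ip_l\big[\sigma(-x_l)-\sigma(-x_l^*)+e_l\big],\qquad|e_l|\le C\delta,\quad l=1,2,\tag{16}
$$

where $C$ depends only on $\alpha$ and $\rho$.

Take $\delta$ so small that, for all $|e_l|\le C\delta$, the bracket is negative at $x_l^*+1$ and at least a positive constant on $[0,x_l^*/2]$. For each fixed value of $e_l$, the map (16) is nondecreasing in $x_l$. It thus preserves both $[0,x_l^*+1]$ and $[x_l^*/2,x_l^*+1]$.

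By induction all nodes stay in $\mathcal B$. Each coordinate $x_2$ reaches $x_2^*/2$ in finitely many steps and does not fall below it again. From then on,

$$
p_0\langle\theta,\zeta\rangle\le\alpha\delta^2(x_1^*+1)-\delta x_2^*/4,
$$

which is negative for small $\delta$. So $\zeta$ is misclassified, although with confidence close to $1/2$. Its probability $p_0$ is at least $1-\varepsilon$ for small $\delta$.

**Finite datasets.** The tuple $(\xi_1,\dots,\xi_N)$ takes finitely many values. With probability tending to one, its empirical law in every dataset is within total variation distance $\delta^3$ of the true law. Each gradient coordinate then changes by at most $2\delta^3\le2\delta p_l$. Thus (16) holds with $C+2$ in place of $C$, and it suffices to choose $\delta$ for this constant. □

### B.8 Proof of Corollary 1

The objective of $P_1$ is a constant multiple of $\sum_i\pi_iB_i$, where

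$$
\boldsymbol\pi^\top=\frac{1-q^2}N\mathbf 1^\top\sum_{\tau\ge0}q^{2\tau}W^{2\tau}
$$

is a strictly positive probability vector. By (5), every $B_i$ is the same strictly increasing function of the left-hand side of

$$
(1+qw_{ii})^2+q^2\sum_{j\ne i}w_{ij}^2\ \ge\ (1+qw_{ii})^2+\frac{q^2(1-w_{ii})^2}{N-1}.
$$

Equality holds exactly when the off-diagonal weights are equal. The derivative of the right-hand side in $w_{ii}$ is at least $2q-2q^2>0$. All $B_i$ therefore have the same minimum, attained only by the uniform row with zero self-weight. This identifies the unique solution of $P_1$, and Theorem 5 applies to it.

If $W=I$ and $K_i=1$, the distillation gradient is zero at every step. Each node then runs the single-node population iteration for its empirical law. With probability tending to one this law charges all three points, so Theorem 1(a) shows that the time-averaged empirical risk vanishes. The true risk is at most a constant times the empirical risk, because the two laws have the same finite support. □
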